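# The Conflict between Learning and Exploitation is Measured by an Ordinal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many suboptimal actions a learner must take in an unknown finite Markovian decision process drawn from a known class, under an arbitrary optimality criterion. For every finite class, the optimal expected number in $n$ steps is either bounded or has the exact order of an inverse fast-growing function, indexed by an ordinal below $\omega^\omega$. The same holds for semialgebraic classes, up to an arbitrarily slowly growing factor at successor ordinals. Every sublinear rate on this scale occurs under the thresholded minimax criterion. For average cost regret in communicating processes there are exactly three cases: $1$, $\log^* n$ and $\log n$.

**Keywords.** *reinforcement learning, self-optimizing systems, regret, inverse Ackermann hierarchy*

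## 1 Introduction

Szepesvári [18] asked how much exploration a learner needs. He showed that under the minimax criterion a greedy learner takes only finitely many suboptimal actions. Under the expected cost criterion, about $\log n$ of the first $n$ actions must typically be suboptimal [13]. This leaves open what lies between these two behaviours, and which features of the criterion and of the prior knowledge decide the matter.

We give a complete classification. The possible prices of exploration form the well-ordered scale

$$n,\ \log n,\ \log\log n,\ \ldots,\ \log^* n,\ \log\log^* n,\ \ldots,\ \log^*\log^* n,\ \ldots,\ \log^{**}n,\ \ldots$$

of order type $\omega^\omega$, followed by the bounded case. A finite recursion locates any given problem on the scale. No ergodicity or communication assumption is made.

The mechanism is as follows. Collecting $m$ samples in one part of the process can justify about $2^m$ actions in another part. Suppose that two optimal regions justify each other, but travelling between them is a mistake. Then each trip buys one more exponentiation, and $n$ steps cost $\log^* n$ mistakes. If the trips are themselves justified by a third region, the construction can be nested. We prove that no learner can do better than such nesting.

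Section 2 defines the ordinal index of a problem. Section 3 states and proves the main theorem and compares it with earlier work. Section 4 treats the average cost, thresholded minimax and minimax criteria.

## 2 Background

**Models and learners.** Let $X$ be a finite state space with initial state $x_0$. Let $\mathcal A(x)$ be the finite nonempty set of actions at $x$, and let $U=\{(x,a):a\in\mathcal A(x)\}$. Using a pair $u\in U$ produces an observed *outcome* $z$ from a finite set $Z$. The outcome determines the next state $y(z)$ and the cost $c(u,z)$. A *model* $p$ specifies the outcome probabilities $p(u,z)$, and $\operatorname{supp}p=\{(u,z):p(u,z)>0\}$.

The true model lies in a known nonempty class $\mathcal P$. A *criterion* is any rule assigning to each $p\in\mathcal P$ a set $B(p)\subseteq U$ of suboptimal pairs. A *learner* maps histories to distributions over actions. This covers internal randomization, since the conditional law of the next action given the history does not depend on the model. The expected number of mistakes is

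$$R_n(p)=\mathbb E_p\sum_{t<n}\mathbf 1\{u_t\in B(p)\}.$$

As in [18], a learner is *eventually optimal* in $p$ if it almost surely makes finitely many mistakes.

**The scale.** For integers $m\ge1$ put $F_0(m)=2^m$ and $F_{k+1}(m)=F_k^{(m)}(m)$, where the superscript denotes iteration. Induction gives $F_k(m)\ge2m$ and $F_k(m+1)\ge2F_k(m)$. Hence, for positive integers $K$,

$$KF_k(m)\le F_k(Km)\le F_k^{(K+1)}(m),\qquad F_k^{(Km)}(m)\le F_{k+1}(Km).\tag{1}$$

Each ordinal $\beta<\omega^\omega$ has a unique normal form $\beta=\omega^{k_s}+\dots+\omega^{k_1}$ with $k_s\ge\dots\ge k_1\ge0$. Define

$$H_\beta=F_{k_s}\circ\dots\circ F_{k_1},\qquad h_\beta(n)=\min\{m\ge1:H_\beta(m)\ge n\}.$$

The $H_\beta$ are a version of the Hardy hierarchy [19]. For $\beta=0,1,2,\omega,\omega+1,\omega^2$, the function $h_\beta$ has order $n$, $\log n$, $\log\log n$, $\log^*n$, $\log\log^*n$, $\log^{**}n$, respectively.

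The function $F_{k+1}$ eventually exceeds every fixed composition of $F_0,\dots,F_k$. Therefore $h_\alpha\le\log_2h_\beta+O(1)$ whenever $\alpha>\beta$, and distinct ordinals give distinct rates.

**Components.** Fix $p$. The graph of a set $T\subseteq U$ has an arc from $x$ to $y(z)$ for each $u=(x,a)\in T$ and each $z$ with $p(u,z)>0$. A nonempty set $C\subseteq U$ is a *component* (an end component [2]) if its arcs stay among its own states and connect them strongly.

The maximal components contained in $T$ are its *blocks*. They have disjoint state sets, and their union is denoted by $\operatorname{core}T$.

**Certificates.** The *record* of a history is the set $D\subseteq U\times Z$ of pair–outcome combinations seen in it. For $S\subseteq U$ let

$$\operatorname{cert}(S)=\operatorname{cert}_{p,D}(S)=U\setminus\bigcup\{B(q):q\in\mathcal P,\ D\subseteq\operatorname{supp}q,\ q=p\text{ on }S\}.$$

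These are the pairs that are known to be optimal once $D$ has been seen and $p$ is known exactly on $S$. The set increases with $S$ and with $D$. A component $C$ is *self-certifying* if $C\subseteq\operatorname{cert}(C)$.

For $T,Y\subseteq U$ define

$$\begin{aligned}\Phi_0(T;Y)&=\operatorname{core}\big(T\cap\operatorname{cert}(T\cup Y)\big),\\ \Phi_{k+1}(T;Y)&=\text{the least fixed point of }\ V\mapsto\bigcup_{C\text{ block of }T}\Phi_k^\infty(C;Y\cup V).\end{aligned}\tag{2}$$

Here $\Phi_k^\infty(C;Y)$ is the limit of the decreasing iteration $S\mapsto\Phi_k(S;Y)$ started at $C$. We omit $Y$ when it is empty. Informally, $\Phi_k(T;Y)$ is the set of pairs that can safely be used $F_k(m)$ times, if $T$ may be used $m$ times and $Y$ has already been sampled amply.

For a component $E$ and $\beta=\omega^{k_s}+\dots+\omega^{k_1}$, put

$$T_\beta=\Phi_{k_s}\circ\dots\circ\Phi_{k_1}(E).$$

The *index* of $(p,E,D)$ is the largest $\beta$ with $T_\beta\ne\emptyset$, or $\infty$ if no $T_\beta$ is empty. Lemma 3 shows that this is well defined.

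**The index of a class.** Irreversible actions may have to be avoided. A *filter* $\sigma$ assigns a nonempty set $\sigma(x,D)\subseteq\mathcal A(x)$ to each state and record. Under $p$, choosing uniformly from $\sigma$ makes the state and record a finite Markov chain started at $(x_0,\emptyset)$.

On a reachable recurrent class of this chain, the record $D$ is constant and the permitted pairs form a component $E$. Moreover, $D$ contains every outcome that $p$ allows on $E$. We call $(p,E,D)$ an *ending* of $\sigma$. The *index of $\mathcal P$* is

$$\max_\sigma\ \min_{\text{endings of }\sigma}\ \operatorname{index}(p,E,D).$$

A class is *communicating* if $U$ is a component of each of its models. In that case the filter that permits everything attains the maximum, by monotonicity (Lemma 2(a)). The index is then the least index of the triples $(p,U,\operatorname{supp}p)$.

**Tame classes.** The *type* of $p$ consists of $\operatorname{supp}p$ and all the sets $\operatorname{cert}_{p,D}(S)$. There are finitely many types, and the type determines $B(p)=U\setminus\operatorname{cert}_{p,\emptyset}(U)$. We call $\mathcal P$ *tame* if the models of each type form a countable union of compact sets.

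Finite and countable classes are tame. So is a semialgebraic class for which every set $\{p:u\in B(p)\}$ is semialgebraic. Indeed, the models of each type then form a semialgebraic set by the Tarski–Seidenberg theorem, and semialgebraic sets are countable unions of compact sets.

## 3 Results

**Theorem 1 (Classification Theorem).** *Let $\mathcal P$ be a tame class with an arbitrary criterion, and let $\beta$ be its index.*

*(i) If $\beta=\infty$, some learner has $\sup_nR_n(p)<\infty$ for every $p\in\mathcal P$. In particular it is eventually optimal in every model.*

*(ii) If $\beta\ne\infty$, then $\beta<\omega^{|X|}$ and no learner is eventually optimal in every model. There is a finite set $\mathcal P_0\subseteq\mathcal P$ such that every learner satisfies*

$$\liminf_{n\to\infty}\ \max_{q\in\mathcal P_0}\frac{R_n(q)}{h_\beta(n)}>0.$$

*(iii) Let $\beta\ne\infty$. If $\mathcal P$ is finite or $\beta$ is not a successor, some learner has $R_n(p)=O(h_\beta(n))$ for every $p\in\mathcal P$. In the remaining case, for every nondecreasing unbounded $\psi\ge1$, some learner has $R_n(p)=O(\psi(n)h_\beta(n))$ for every $p\in\mathcal P$.*

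The learners do not know $n$. The constants depend on the model, and we make no attempt to keep them small.

The factor $\psi$ cannot always be dropped. Take one uninformative action and one coin of unknown bias $s\in(0,1)$. Let the coin be the only optimal action if $s<1/2$, and let the other action be the only optimal one otherwise. The index is $1$, but the argument of Lai and Robbins [13] shows that a learner with $O(\log n)$ mistakes for every $s<1/2$ has $R_n/\log n\to\infty$ at $s=1/2$.

The proof has four steps. We study the operators, prove the lower bound, construct efficient schedules, and turn the schedules into a learner.

### Step 1. The operators

The following lemma holds for any increasing set map $\operatorname{cert}$.

**Lemma 2.**

*(a) $\Phi_k(T;Y)$ is a union of components contained in $T\cap\operatorname{cert}(T\cup Y)$. It increases with $T$, $Y$ and $\operatorname{cert}$. For $k\ge1$, the set $V=\Phi_k(T;Y)$ satisfies $V\subseteq\operatorname{cert}(V\cup Y)$.*

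*(b) If $C$ is a component and $C\subseteq\operatorname{cert}(C\cup Y)$, then $\Phi_k(C;Y)=C$.*

*(c) Suppose a component $C$ has at most $k+1$ states and contains no component $C'$ with $C'\subseteq\operatorname{cert}(C'\cup Y)$. Then $\Phi_k^\infty(C;Y)=\emptyset$.*

*(d) $\Phi_{k+1}(T;Y)\subseteq\Phi_k^\infty(T;Y)$, with equality if $T$ is a component.*

*Proof.* (a) The case $k=0$ is clear. Given the claim for $k$, the map in (2) is increasing and its values are unions of components in $T$. So its least fixed point $V$ exists and has the stated monotonicity. For each block $C$, the set $V\cap C$ is a fixed point of $\Phi_k(\cdot\,;Y\cup V)$. It therefore lies in $\operatorname{cert}(V\cup Y)\subseteq\operatorname{cert}(T\cup Y)$.

(b) This follows from (2) by induction on $k$.

(c) Suppose $S=\Phi_k^\infty(C;Y)\ne\emptyset$. Since $S\subseteq\operatorname{cert}(S\cup Y)$, the set $S$ is not a component, so it has at least two blocks. Hence $k\ge1$ and each block $C'$ has at most $k$ states. By induction $\Phi_{k-1}^\infty(C';Y)=\emptyset$ for every block. Then (2) gives $S=\Phi_k(S;Y)=\emptyset$, a contradiction.

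(d) First, $W\subseteq\Phi_k(S;Y)$ implies $\Phi_k(S;Y\cup W)=\Phi_k(S;Y)$. For $k=0$ this holds because $W\subseteq S$. For $k\ge1$ the old least fixed point remains a fixed point, and monotonicity gives the other inclusion.

Apply this with $W=\Phi_k^\infty(T;Y)$ at each step of the iteration from $T$. We get $\Phi_k^\infty(T;Y\cup W)=W$. Thus the map in (2) sends $W$ into $W$, and its least fixed point lies in $W$. If $T$ is a component, the map also sends $\emptyset$ to $W$. ∎

**Lemma 3.** *The sets $T_\beta$ decrease with $\beta$. If $E$ contains a self-certifying component, none of them is empty. Otherwise there is a largest $\beta$ with $T_\beta\ne\emptyset$, and $\beta<\omega^{|X|}$.*

*Proof.* Two distinct ordinals have normal forms $\alpha+\alpha'$ and $\alpha+\omega^k+\alpha''$ with $\alpha'<\omega^k$. By Lemma 2(a,d),

$$T_{\omega^k+\alpha''}\subseteq\Phi_k(E)\subseteq T_{\alpha'}.$$

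Applying the operators of $\alpha$ proves the first claim. The second follows from Lemma 2(a,b).

If there is no self-certifying component, Lemma 2(c,d) gives $T_{\omega^{|X|}}=\Phi^\infty_{|X|-1}(E)=\emptyset$. For a limit ordinal with normal form $\alpha+\omega^{k+1}$, part (d) gives $T_{\alpha+\omega^{k+1}}=T_{\alpha+\omega^k\cdot|E|}$. So the least ordinal whose set is empty is a successor. ∎

Iterating an operator more than $|E|$ times has no further effect. The index can therefore be found by a finite search once the types are known.

### Step 2. The lower bound

Assume $\beta\ne\infty$. For every filter, fix an ending $(p,E,D)$ of index at most $\beta$. For every $S\subseteq E$ and $e\in E\setminus\operatorname{cert}(S)$, fix a model $q_{S,e}$ that agrees with $p$ on $S$, has $D$ in its support, and has $e\in B(q_{S,e})$. There are finitely many filters, so these models form a finite set $\mathcal P_0$.

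Now fix a learner. Call a history *feasible* if the learner gave positive probability to each action in it. Let $\sigma(x,D)$ be the set of actions that have positive probability after some feasible history with final state $x$ and record $D$. If there is no such history, let $\sigma(x,D)=\mathcal A(x)$.

By induction along paths, every reachable state of the chain of $\sigma$ is the state and record of a feasible history. Hence some feasible history $\tau$ leads into the ending $(p,E,D)$ chosen for $\sigma$. This history has positive probability under every $q$ with $D\subseteq\operatorname{supp}q$. After $\tau$, under $p$, the learner uses only pairs of $E$.

*Eventual optimality fails.* Almost surely, the pairs used infinitely often form a component. So there are a component $C\subseteq E$ and a finite continuation of $\tau$, of positive $p$-probability, after which the following event has positive probability: only pairs of $C$ are used, each infinitely often. The same holds under every $q$ with $D\subseteq\operatorname{supp}q$ and $q=p$ on $C$. Eventual optimality in all these models would make $C$ self-certifying, contrary to Lemma 3.

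*Two inequalities.* Condition on $\tau$, let $t_0$ be its length, and restart the clock. Write $N_u(t)$, $N_{u,z}(t)$ and $N_S(t)$ for the counts in the first $t$ steps, and put $\bar N_S=N_{E\setminus S}$. Let

$$r=1+\Big\lceil\max_{q\in\mathcal P_0}R_{t_0+n}(q)\Big\rceil.$$

In this step, all constants are positive integers independent of $n$.

Choose $\Lambda\ge2$ such that $q_{S,e}(u,z)\ge p(u,z)/\Lambda$ for all the models chosen for this ending and all $u\in E$. Under $p$, the likelihood ratio of $q=q_{S,e}$ to $p$ after $t$ steps is at least $\Lambda^{-\bar N_S(t)}$. Consequently

$$\mathbb E_p\Big[\sum_{t<n}\mathbf 1\{u_t=e\}\Lambda^{-\bar N_S(t)}\ \Big|\ \tau\Big]\le\frac r{\mathbb P_q(\tau)}.$$

By Markov's inequality and a union bound, there is a constant $K$ such that with probability at least $2/3$,

$$N_e(t)\le Kr\Lambda^{\bar N_S(t)}\qquad(t\le n,\ S\subseteq E,\ e\in E\setminus\operatorname{cert}(S)).\tag{3}$$

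Apply the strong law of large numbers to the successive outcomes of each pair. After enlarging $K$, with probability at least $2/3$,

$$N_u(t)\le K(1+N_{u,z}(t))\qquad(t\ge0,\ (u,z)\in\operatorname{supp}p).\tag{4}$$

Fix a trajectory that satisfies both. The rest of the argument is deterministic.

**Lemma 4.** *There is a constant $K_*$ with the following property. Let $T\subseteq E$ and $m\ge1$. Suppose that at most $m$ steps in $[s,t)$ use pairs outside $T$, and that $N_{T\setminus\operatorname{core}T}(s)\le m$. Then $N_{T\setminus\operatorname{core}T}(t)\le K_*m$.*

*Proof.* If every arc of the graph of $T$ lies on a cycle, then $T=\operatorname{core}T$. Otherwise take an arc $(u,z)$ that lies on no cycle. Then $u\notin\operatorname{core}T$, and a pair outside $T$ is used between any two traversals of this arc. Thus $N_{u,z}(t)\le2m+1$, and (4) gives $N_u(t)\le4Km$.

Remove $u$ from $T$, which leaves the core unchanged. Replace $m$ by $(4K+1)m$ and repeat, at most $|E|$ times. ∎

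**Lemma 5.** *For each $k$ there is a constant $K_k$ with the following property. Let $s\le t\le n$, let $T,Y\subseteq E$, and put $V=\Phi_k(T;Y)$. Assume that $Y\cap T\subseteq V$ and that no pair of $Y\setminus T$ is used in $[s,t)$. If an integer $m\ge r$ satisfies*

$$\bar N_{Y\cup V}(s)\le m,\qquad\bar N_{Y\cup T}(t)\le m,$$

*then $\bar N_{Y\cup V}(t)\le F_k(K_km)$.*

*Proof.* The assumptions imply that at most $m$ steps in $[s,t)$ lie outside $T$, and that $N_{T\setminus V}(s)\le m$.

Let $k=0$ and $T'=T\cap\operatorname{cert}(T\cup Y)$. By (3), each pair of $T\setminus T'$ has count at most $Km\Lambda^m$ at time $t$. So Lemma 4 applies to $T'$ with $m'=m+|E|Km\Lambda^m$. Since $V=\operatorname{core}T'$, we obtain $\bar N_{Y\cup V}(t)\le(1+K_*)m'\le2^{K_0m}$ for a suitable $K_0$.

Assume the lemma for $k$, and let $V=\Phi_{k+1}(T;Y)$ and $Y'=Y\cup V$. Since $V\subseteq\operatorname{core}T$, Lemma 4 shows that at most $(1+K_*)m$ steps in $[s,t)$ lie outside $\operatorname{core}T$. These steps cut the interval into at most $(2+K_*)m$ stretches, each spent in one block of $T$.

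Consider a stretch $[s',t')$ in a block $C$. Let $m'\ge m$ be an integer bound on $\bar N_{Y'}(s')$. Put $S_0=C$ and $S_{i+1}=\Phi_k(S_i;Y')$. By the fixed point equation (2), these sets decrease to

$$S_{|E|}=V\cap C=Y'\cap C.$$

Hence $Y'\cap S_i\subseteq S_{i+1}$, and no pair of $Y'\setminus S_i$ is used in the stretch. Also $\bar N_{Y'\cup S_{i+1}}(s')\le m'$ and $\bar N_{Y'\cup S_0}(t')\le m'$.

We can therefore apply the induction hypothesis on $[s',t')$ to $(S_0,Y'),(S_1,Y'),\dots$ in turn. With $G(m)=F_k(K_km)$, this gives $\bar N_{Y'\cup S_i}(t')\le G^{(i)}(m')$. In particular,

$$\bar N_{Y'}(t')\le G^{(|E|)}(m').$$

Each step between stretches adds at most one to $\bar N_{Y'}$. So $\bar N_{Y'}(t)$ is bounded by $O(m)$ iterations of $G$ started at $m$. By (1), this is at most $F_{k+1}(K_{k+1}m)$ for a suitable $K_{k+1}$. ∎

*Proof of Theorem 1(ii).* Inequality (3) with $S=E$, followed by Lemma 4 with $T=E\cap\operatorname{cert}(E)$, gives $\bar N_{T_1}(n)=O(r)$. Now apply Lemma 5 on $[0,n)$, with $Y=\emptyset$, successively for $k=k_1,\dots,k_s$. The final set is

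$$\Phi_{k_s}\circ\dots\circ\Phi_{k_1}(T_1)=T_{\beta+1}=\emptyset.$$

Using (1) to move all constants to the innermost argument, we obtain $n=\bar N_\emptyset(n)\le H_\beta(K'r)$ for a constant $K'$. Therefore $K'r\ge h_\beta(n)\ge h_\beta(n+t_0)-t_0$, which proves the lower bound. The bound $\beta<\omega^{|X|}$ is in Lemma 3. ∎

### Step 3. Itineraries

Fix an ending $(p,E,D)$ and an integer $\kappa\ge1$. An *itinerary* is a finite sequence of components contained in $E$, called *legs*, in which consecutive legs share a state.

At any position of an itinerary, let $\Sigma_m$ be the set of pairs that belong to at least $\kappa m$ earlier legs. The *level* of a leg $C$ is the supremum of the integers $m\ge1$ with $C\subseteq\operatorname{cert}(\Sigma_m)$, or $0$ if there are none. Its *weight* is $4^{-\text{level}}$.

**Lemma 6.** *Let $\beta\ge1$ and $T_\beta\ne\emptyset$. There is a constant $K$ such that, for all $m,\kappa\ge1$, some itinerary starts with $E$, has at least $H_\beta(m)$ legs, and can be divided into paid and free legs as follows.*

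- *The free legs have total weight at most $K\kappa$.*
- *There are at most $K\kappa m$ paid legs. If $\beta$ is a limit ordinal, there are at most $K(\kappa+m)$.*

*Proof.* Implied constants in this proof do not depend on $m$ or $\kappa$.

For a component $A\subseteq E$ and sets $T\subseteq A$, $Y\subseteq E$, we construct an itinerary $I_k(A,T,Y,m)$ that starts and ends with $A$. When it is appended at a position where $T\subseteq\Sigma_m$ and $Y\subseteq\Sigma_{F_k(m)}$, it has two properties.

1. At its end, $\Phi_k(T;Y)\subseteq\Sigma_{F_k(m)}\cap\operatorname{cert}(\Sigma_{\log_2F_k(m)})$.
2. It consists of $O(1)$ copies of $A$, $O(m)$ legs that are blocks of $T$, and other legs of total weight $O(\kappa2^{-m})$.

For $k=0$, go through the blocks $C$ of $\Phi_0(T;Y)$. For each, append $A$ and then $\kappa2^m$ copies of $C$. Finish with $A$. Each copy of $C$ has level at least $m$, because $C\subseteq\operatorname{cert}(T\cup Y)$. Both properties follow.

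For $k+1$, let $\emptyset=V_0\subseteq V_1\subseteq\dots\subseteq V_{|E|}=\Phi_{k+1}(T;Y)$ be the iterates of the map in (2). Put $m_l=F_k^{(l)}(m)$, so that $m_m=F_{k+1}(m)$. For $i=0,\dots,|E|-1$ and each block $C$ of $T$, let $P=\Phi_k^\infty(C;Y\cup V_i)$ and append

$$A,\quad I_k(C,P,Y\cup V_i,m_0),\quad\dots,\quad I_k(C,P,Y\cup V_i,m_{m-1}).$$

Finish with $A$.

We check the conditions for these calls by induction on $i$, assuming $Y\cup V_i\subseteq\Sigma_{m_m}$ at the start of pass $i$. Initially $P\subseteq T\subseteq\Sigma_{m_0}$. Since $P=\Phi_k(P;Y\cup V_i)$, call $l$ ends with $P\subseteq\Sigma_{m_{l+1}}$, as the next call requires. Pass $i$ therefore ends with $V_{i+1}\subseteq\Sigma_{m_m}\cap\operatorname{cert}(\Sigma_{\log_2m_m})$. This completes the induction and proves property 1.

Altogether the calls use $O(m)$ copies of blocks of $T$. Call $l$ also uses $O(m_l)$ blocks of $P$. These have level at least $m_l$, because $P\subseteq\operatorname{cert}(P\cup Y\cup V_i)$. Together with the other legs of that call, they weigh

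$$O(m_l4^{-m_l}+\kappa2^{-m_l})=O(\kappa2^{-m_l}).$$

Summing over $l$ proves property 2.

Next take any sequence of orders $j_1,\dots,j_d\le k_s$ and any integer $a_0\ge1$. Put $E_0=E$, $E_i=\Phi_{j_i}(E_{i-1})$ and $a_i=F_{j_i}(a_{i-1})$. Start with $\kappa a_0$ copies of $E$, and append $I_{j_i}(E,E_{i-1},\emptyset,a_{i-1})$ for $i=1,\dots,d$. If $E_d\ne\emptyset$, property 1 shows that there are at least $a_d$ legs.

We pay for the initial legs, for the $O(1)$ copies of $E$ in each call, and for the blocks of $E_0$ in the first call. This makes $O(\kappa a_0+d)$ paid legs. For $i\ge1$, the $O(a_i)$ blocks of $E_i$ in call $i+1$ have level at least $\log_2a_i$, by property 1. Since $a_{i+1}\ge2a_i$, the free legs weigh

$$O\Big(\sum_i(a_i^{-1}+\kappa2^{-a_i})\Big)=O(\kappa),$$

uniformly in $d$.

For a successor $\beta$, use the orders $k_1,\dots,k_s$ and $a_0=m$. For a limit $\beta$ we have $k_1\ge1$. Use $a_0=1$, and replace $k_1$ by $2m+|E|$ copies of $k_1-1$. By Lemma 2(d), these copies lead to the same set $\Phi_{k_1}(E)$. The first $m$ of them raise the parameter to at least $m$, and the next $m$ raise it to at least $F_{k_1}(m)$. In both cases $E_d=T_\beta$ and $a_d\ge H_\beta(m)$. ∎

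### Step 4. The learner

The case $\beta=0$ is trivial, so assume $\beta\ge1$, possibly $\beta=\infty$. Let $\sigma$ be a filter attaining the index. By tameness, $\mathcal P$ is the union of an increasing sequence $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$ such that the models of each type in $\mathcal P_i$ form a compact set. For finite $\mathcal P$, take $\mathcal P_i=\mathcal P$.

For each $i$ and $q\in\mathcal P$ there is $\delta=\delta(i,q)>0$ such that, for all $p\in\mathcal P_i$, $D\subseteq\operatorname{supp}q$ and $S\subseteq U$,

$$\operatorname{cert}_{p,D}(S)\cap B(q)\ne\emptyset\ \Longrightarrow\ |p(u,z)-q(u,z)|\ge\delta\ \text{ for some }u\in S,\ z\in Z.\tag{5}$$

Indeed, the premise forces $p\ne q$ on $S$, and it depends on $p$ and $q$ only through their types. Compactness gives $\delta$, and it also gives one value that works for all $q\in\mathcal P_i$.

We use integers $\kappa_j$ and put $\varepsilon_j=2/\sqrt{\kappa_j}$.

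- If $\beta$ is a limit ordinal or $\infty$, let $\kappa_j=j$.
- If $\beta$ is a successor and $\mathcal P$ is finite, let $\kappa_j$ be a constant so large that $3\varepsilon_j\le\delta(i,q)$ for all $i$ and $q$.
- Otherwise let $\kappa_j=\min(j,\lceil\psi(j)\rceil)$.

To each ending of $\sigma$ we attach itineraries $W_1,W_2,\dots$, depending only on $E$, $D$ and the type of the model. If $\beta\ne\infty$, then $T_\beta\ne\emptyset$, and $W_j$ is given by Lemma 6 with $m=2^j$ and $\kappa=\kappa_j$. If $\beta=\infty$, choose a self-certifying component $C\subseteq E$. Then $W_j$ consists of $\kappa_j2^j$ copies of $C$, preceded by $E$ when $j=1$.

The learner performs a sequence of *trials*, described in Table 1, and begins a new trial whenever one stops. The constants $b$ and $L_i$ and the grades of the trials are chosen below. Every action taken is permitted by $\sigma$.

> **0.** Choose actions uniformly from $\sigma$ for $|X|2^{|U||Z|}$ steps. Let $(x,D)$ be the resulting state and record.
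>
> **1.** Draw a type uniformly at random, and let $Q$ be the set of models of that type in $\mathcal P_i$. Stop unless $Q\ne\emptyset$ and, for these models, $(x,D)$ lies in a reachable recurrent class of $\sigma$. Let $E$ be the component of that class.
>
> **2.** In round $j=1,2,\dots$, reset the counters and execute $W_j$. To execute a leg, choose uniformly among its actions until all its pairs have been used during the leg. Then continue in the same way until the state belongs to the next leg.
>
> Let $n_u$ count the legs begun in this round that contain $u$. Stop as soon as
>
> (a) the record differs from $D$; or
>
> (b) $N_u>L_i(n_u+j)$ for some $u$; or
>
> (c) no $p\in Q$ satisfies $|N_{u,z}-N_up(u,z)|\le\varepsilon_jN_u+(j+b)/\varepsilon_j$ for all $u,z$.

**Table 1.** A trial of grade $i$.

*Proof of Theorem 1(i,iii).* Let $q$ be the true model. All estimates below are conditional on the past. In round $j$, let $\xi\ge0$ be the least number such that

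$$|N_{u,z}-N_uq(u,z)|\le\varepsilon_jN_u+\xi/\varepsilon_j$$

for all $u,z$ throughout the round. By Hoeffding's lemma, $\exp(\lambda(N_{u,z}-N_uq(u,z))-\lambda^2N_u/8)$ is a supermartingale. The maximal inequality with $\lambda=\pm8\varepsilon_j$ gives

$$\mathbb P_q(\xi\ge v)\le2|U||Z|e^{-8v}.\tag{6}$$

*A correct guess can last forever.* Suppose that Step 2 of the trial is reached with $q\in Q$. Condition (a) never occurs. By (6), a sufficiently large $b$ makes the total probability of (c) at most $1/4$.

Positive outcome probabilities are bounded away from zero on $\mathcal P_i$, and the walk on a leg is irreducible. So there is $\lambda_i>0$ such that the duration $\ell$ of any leg satisfies $\mathbb Ee^{\lambda_i\ell}\le e$. The first $d$ legs of round $j$ that contain $u$ therefore last more than $L_i(d+j)$ steps with probability at most $e^{d-\lambda_iL_i(d+j)}$. Choose $L_i$ so that the sum over $u$ and $d,j\ge1$ is at most $1/4$.

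Step 0 of the trial reaches a recurrent class with probability bounded below in terms of $q$, and there are finitely many types. Hence there is $\pi(q)>0$ such that any trial with $q\in\mathcal P_i$ lasts forever with probability at least $\pi(q)$.

*Every guess is cheap.* Now let the guess be arbitrary. Implied constants may depend on $i$ and $\delta(i,q)$, but not otherwise on $q$. Only finitely many rounds have $3\varepsilon_j>\delta$, and (b) bounds their total length.

Consider any other round, at a moment when the trial has not stopped. Then

$$\operatorname{cert}(S)\cap B(q)\ne\emptyset\ \Longrightarrow\ N_u\le\kappa_j(j+b+\xi)/4\ \text{ for some }u\in S.\tag{7}$$

To see this, take $p\in Q$ that satisfies the inequalities in (c), and take $(u,z)$ from (5). The triangle inequality gives

$$3\varepsilon_jN_u\le2\varepsilon_jN_u+(j+b+\xi)/\varepsilon_j,$$

which is (7).

Suppose $\beta\ne\infty$. Pairs in $\Sigma_m$ have been used at least $\kappa_jm$ times. By (7), every leg that is begun and meets $B(q)$ has level at most $(j+b+\xi)/4$, and so has weight at least $2^{-(j+b+\xi)/2}$. There are thus at most $K\kappa_j2^{(j+b+\xi)/2}$ such free legs. By (6) and (b), the expected number of mistakes in the round is

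$$O\big(\text{number of paid legs}+\kappa_j2^{j/2}+j\big).$$

This is $O(\kappa_j2^j)$ in general, and $O(2^j)$ when $\beta$ is a limit ordinal.

A round $j\ge2$ begins before time $n$ only if $H_\beta(2^{j-1})\le n$. This implies $2^{j-1}\le h_\beta(n)$ and $j\le n$. So the trial makes $O(f(n))$ expected mistakes before time $n$, where $f$ is the rate claimed in (iii).

Suppose $\beta=\infty$, and put $f=1$. If $C$ is disjoint from $B(q)$, no mistakes occur after round 1. Otherwise, (7) with $S=C$ shows that surviving round $j$ requires $\xi\ge2^{j+2}-j-b$. Round $j+1$ has length $O(j2^j)$. By (6), the expected length of the trial is $O(1)$.

*Combining the trials.* We have shown that a trial of grade $i$ makes at most $M(i,q)f(n)$ expected mistakes before time $n$. Here $M(i,q)$ is finite for every $q\in\mathcal P$, and is at most a constant $M_i$ for $q\in\mathcal P_i$.

Give trial number $l$ a grade $i(l)$ that increases to infinity so slowly that $M_{i(l)}\le M_1+l$. Choose $l_0$ with $q\in\mathcal P_{i(l_0)}$. Then

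$$\frac{R_n(q)}{f(n)}\le\sum_{l<l_0}M(i(l),q)+\sum_{l\ge l_0}(1-\pi(q))^{l-l_0}(M_1+l)<\infty.\qquad∎$$

### Relation to earlier work

The classical theory identifies the coefficient of $\log n$ in the regret [13, 1, 9]. Boone and Maillard [5] and Boone [4] carry it to communicating processes, and [5] observes that all optimal regions must be visited. When the coefficient vanishes, it does not distinguish between the rates below $\log n$.

Sufficient conditions for bounded regret in structured bandits appear in [1, 14]. The success of greedy learning is characterized for structured bandits in [17] and for partial monitoring with deterministic feedback in [11]. Du, Wang and Huang [7] prove constant regret for the episodic minimax criterion. In those settings the learner does not have to travel between recurrent regions, which is what produces our transfinite indices. Iterated logarithms do appear as batch counts in [10]. The classification in [3] concerns regret that is uniform over models, whereas our constants depend on the model.

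Several tools are borrowed. Recursion over strongly connected components is used in [12] to locate the termination time of vector addition systems in the Grzegorczyk hierarchy. End components are used for families of models in [16]. Covering a hypothesis by countably many closed sets comes from [6], and alternating random guesses with tests resembles [8].

## 4 Consequences for three optimality criteria

### Average cost

Let $\mathcal P$ be communicating. Let $g(p)$ be the optimal average cost and $w_p$ the optimal bias. For $u=(x,a)$, put

$$\Delta_p(u)=\sum_zp(u,z)\big(c(u,z)+w_p(y(z))\big)-g(p)-w_p(x).$$

By the optimality equation [15], these gaps are nonnegative and vanish for some action at each state. Take $B(p)=\{u:\Delta_p(u)>0\}$. Telescoping shows that the usual regret satisfies

$$\mathbb E_p\sum_{t<n}c(u_t,z_t)-ng(p)=\mathbb E_p\sum_{t<n}\Delta_p(u_t)+O(1).$$

It thus has the order of $R_n(p)$, up to a bounded term.

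Let $\Omega(p)=\operatorname{core}(U\setminus B(p))$, which is nonempty. A *rival of $p$ on $S$* is a model $q\in\mathcal P$ with $\operatorname{supp}q\supseteq\operatorname{supp}p$, $q=p$ on $S$, and $g(q)<g(p)$.

**Theorem 7.** *For a tame communicating class, exactly one of the following holds.*

1. *Some $p$ has a rival on $\Omega(p)$. The index is $1$, and the optimal regret is logarithmic in the sense of Theorem 1.*
2. *For every $p$, some block of $\Omega(p)$ has no rival. Bounded regret is attainable in all models simultaneously.*
3. *Neither holds. The index is $\omega$, and the optimal regret is $\Theta(\log^*n)$.*

*Proof.* Consider the ending $(p,U,\operatorname{supp}p)$, for which $T_1=\Omega(p)$. Let $S\subseteq\Omega(p)$ be a nonempty union of components. Let $q$ agree with $p$ on $S$ and satisfy $\operatorname{supp}q\supseteq\operatorname{supp}p$.

The uniform walk on a component $C\subseteq S$ has the same stationary distribution $\mu$ in both models, and $\mu$ is positive on every pair of $C$. Its average cost is $g(p)$, so

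$$\sum_{u\in C}\mu(u)\Delta_q(u)=g(p)-g(q).$$

Thus $B(q)$ meets every component in $S$ if $q$ is a rival, and none otherwise. Hence $\Phi_0(S)=\emptyset$ if there is a rival on $S$, and $\Phi_0(S)=S$ if there is not.

A rival on $\Omega(p)$ gives $T_2=\emptyset$. A block without a rival is self-certifying. In the remaining case $T_\omega=\Omega(p)$, while $\Phi_0$ sends each block to $\emptyset$, so that $T_{\omega+1}=\Phi_1(\Omega(p))=\emptyset$. Take the minimum over $p$ and apply Theorem 1. ∎

The third case needs only two states and three models. At either state, one may pull an arm with Bernoulli cost or move to the other state at cost $1$. Let the pair of mean costs be $(\frac12,\frac12)$, $(\frac14,\frac12)$ or $(\frac12,\frac14)$. The optimal regret of this problem is $\Theta(\log^*n)$.

### The thresholded minimax criterion

To make the minimax criterion less pessimistic, [18] proposes ignoring outcomes of probability at most $\theta$. For models in which every pair has an outcome above the threshold, the optimal actions are the minimizers in

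$$v(x)=\min_{a\in\mathcal A(x)}\ \max_{z:\,p(x,a,z)>\theta}\big(c(x,a,z)+\gamma v(y(z))\big).$$

This criterion realizes every sublinear rate on the scale.

**Theorem 8.** *For all $\theta,\gamma\in(0,1)$ and $1\le\beta<\omega^\omega$, some finite communicating class has index $\beta$ under the thresholded minimax criterion.*

*Proof.* We build a directed graph in which certain loops *vouch for* certain edges, and then turn it into a class of models.

*The graph.* Let $\Gamma_k$ be a path on the vertices $0,\dots,k$, with edges in both directions and a loop $b_j$ at each vertex $j$. The loop $b_j$ vouches for all edges of $\Gamma_{j-1}$ if $j\ge1$, and for $b_{j+1}$ if $j<k$. The edges vouched for within $\Gamma_k$ form the set $\Gamma_k^\circ=\Gamma_{k-1}\cup\{b_k\}$, with $\Gamma_0^\circ=\emptyset$.

For $\beta=\omega^{k_s}+\dots+\omega^{k_1}$, take disjoint copies $G_1,\dots,G_{s+1}$ of $\Gamma_{k_1},\dots,\Gamma_{k_s},\Gamma_0$. Let the last loop of $G_i$ also vouch for every edge of $G_{i+1}$. Put

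$$J_i=G_i\cup\dots\cup G_{s+1},\qquad J_i^\circ=G_i^\circ\cup J_{i+1},\qquad J_{s+2}=\emptyset.$$

If $k_1=0$, delete $G_1$, keeping $J_1^\circ=J_2$. Finally, add edges that make the graph strongly connected, and let no loop vouch for them. Every vertex has a loop in $J_1^\circ$.

*The models.* Choose $0<\eta\le\theta$ with $1-\eta>\theta$. The states are the vertices together with a midpoint on each edge. An edge $e$ gives a pair $e^-$, leading from its tail to its midpoint, and a pair $e^+$, leading from its midpoint to its head.

In the base model $p$, each of these pairs moves with probability $\eta$ and otherwise stays put. All cost $1$, except that $e^-$ costs $2$ when $e\notin J_1^\circ$. Each midpoint also has a *rest* action, which stays put. It costs $2$ with probability $1-\eta$ and $0$ otherwise.

For each edge $e$, a model $p_e$ differs from $p$ in two ways. The two cost probabilities of the rest action on $e$ are interchanged. Also, for each loop $b$ that vouches for $e$, the pair $b^+$ moves with probability $\eta/2$. The class consists of $p$ and all the $p_e$. These models are communicating and have the same support.

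For every pair, the only outcome above the threshold leaves the state unchanged. So an action is optimal exactly when its likely cost is least. In $p_e$, the rest action on $e$ is optimal and identifies the model, so the index of $p_e$ is $\infty$. It remains to compute the index of $p$.

The set $B(p)$ consists of the rest actions and the pairs $e^-$ with $e\notin J_1^\circ$. The only additional suboptimal pair in $p_e$ is $e^+$. Identifying an edge with its two pairs, we get $T_1=J_1^\circ$.

Components without rest actions correspond to strongly connected sets of edges. For a set $S$ of edges, both pairs of $e$ lie in $\operatorname{cert}(S)$ exactly when some loop in $S$ vouches for $e$. On sets of edges we may therefore compute the operators, and apply Lemma 2, in the original graph.

*The index is at least $\beta$.* By (2) and Lemma 2(b), the following rule holds for $k\ge1$: if a loop in $\Phi_k(T)$ vouches for a whole block of $T$, then that block lies in $\Phi_k(T)$.

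We claim that $\Gamma_k^\circ$ is a fixed point of $\Phi_{k-1}$ for $k\ge1$, so that $b_k\in\Phi_{k-1}^\infty(\Gamma_k)$. For $k=1$, the two loops vouch for each other. For $k\ge2$, induction puts $b_{k-1}$ in $\Phi_{k-1}(\Gamma_k^\circ)$. The rule then adds the block $\{b_k\}$, followed by the block $\Gamma_{k-1}$.

It follows that $\Phi_{k_i}(J_i)\supseteq J_{i+1}$ whenever $G_i$ is present and $i\le s$. For $k_i=0$ this is immediate. For $k_i\ge1$, the claim supplies the last loop of $G_i$, and the rule adds $G_{i+1},G_{i+2},\dots$ in turn. If $G_1$ was deleted, then $\Phi_0(U)=J_2$ directly. Thus $T_\beta\supseteq J_{s+1}\ne\emptyset$.

*The index is at most $\beta$.* We show that $\Phi_{k_i}(J_i^\circ)\subseteq J_{i+1}^\circ$ for $i\le s$. Note that

$$J_{i+1}\cap\operatorname{cert}(J_{i+1})=J_{i+1}^\circ.$$

This settles the case $k_i=0$, where $J_i^\circ=J_{i+1}$.

Let $k_i\ge1$. No component $C'\subseteq G_i$ lies in $\operatorname{cert}(C'\cup J_{i+1})$. Indeed, a single loop does not vouch for itself. A larger component with highest vertex $j$ contains the edges between $j-1$ and $j$, and no loop of $C'\cup J_{i+1}$ vouches for these.

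The blocks of $G_i^\circ$ have at most $k_i$ vertices. By Lemma 2(c), they contribute nothing to the map in (2) when its argument lies in $J_{i+1}$. So $V=\Phi_{k_i}(J_i^\circ)$ lies in $J_{i+1}$. Since $V\subseteq\operatorname{cert}(V)$ by Lemma 2(a), it lies in $J_{i+1}^\circ$.

Starting from $T_1=J_1^\circ$, we conclude that $T_{\beta+1}\subseteq J_{s+1}^\circ=\emptyset$. ∎

It is conjectured in [18] that suitable estimators retain convergence to optimality under this criterion. If convergence means eventual optimality, Theorems 1 and 8 show that no learner achieves it in general.

A vanishing expected frequency of mistakes is attainable in every tame class. An ending of the unrestricted filter contains all actions at its states, so $p$ on $E$ determines which of them are optimal. Hence $T_1\ne\emptyset$, and the learner of Theorem 1 makes $O(\psi(n)\log n)$ expected mistakes.

### The minimax criterion

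Finally, the main result of [18] has a converse. Let $\rho$ be a real functional of finitely supported cost distributions. Assume that it is monotone in the stochastic order, commutes with adding constants, and vanishes on the zero cost. The equation

$$v(x)=\min_{a\in\mathcal A(x)}\rho\big(c(x,a,z)+\gamma v(y(z))\big),\qquad z\sim p(x,a,\cdot),$$

has a unique solution by contraction. Its minimizers define a criterion.

**Corollary 9.** *Every class has index $\infty$ under this criterion if and only if $\rho$ is the maximum of the support.*

*Proof.* For the maximum we use the greedy idea of [18]. Shift the costs to be nonnegative. Let $v_D$ be the minimax value computed from the outcomes in $D$, with untried pairs given value $0$. Let $\sigma(x,D)$ be the set of minimizers. Then $v_D\le v_q$ whenever $D\subseteq\operatorname{supp}q$.

If $(p,E,D)$ is an ending and also $q=p$ on $E$, then staying in $E$ has worst-case cost $v_D$ under $q$. So $v_q=v_D$ on the states of $E$, and all pairs of $E$ are optimal in $q$. Thus $E$ is self-certifying.

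For any other $\rho$, some distribution $\mu$ has $\rho(\mu)<M=\max\operatorname{supp}\mu$. Take one state and two actions. The first has a known constant cost strictly between $\rho(\mu)$ and $M$. The second costs $M$ in a model $p$ and has cost distribution $\mu$ in a model $q$. For $p$, the set $T_1$ consists of the first action, and $q$ shows that $T_2=\emptyset$. The class $\{p,q\}$ therefore has index $1$. ∎

## References

1. R. Agrawal, D. Teneketzis, and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Transactions on Automatic Control*, 34:258–267, 1989.
2. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford University, 1997.
3. G. Bartók, D.P. Foster, D. Pál, A. Rakhlin, and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39:967–997, 2014.
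4. V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.
5. V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
6. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.
7. Y. Du, S. Wang, and L. Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. In *ICLR*, 2023.
8. D.P. Foster and H.P. Young. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior*, 45:73–96, 2003.
9. T.L. Graves and T.L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35:715–743, 1997.
10. T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu. Almost optimal anytime algorithm for batched multi-armed bandits. In *ICML*, 2021.
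11. V.S. Karajgikar, J.S. Borrero, and C. Vogiatzis. Minimum information for bounded regret: greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808, 2026.
12. A. Kučera, J. Leroux, and D. Velan. Efficient analysis of VASS termination complexity. In *LICS*, 676–688, 2020.
13. T.L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.
14. T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *NIPS*, 2014.
15. M.L. Puterman. *Markov Decision Processes.* Wiley, 1994.
16. J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. arXiv:1405.4733, 2014.
17. A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
18. Cs. Szepesvári. Learning and exploitation do not conflict under minimax optimality. In *ECML*, 1997.
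19. S.S. Wainer. Ordinal recursion, and a refinement of the extended Grzegorczyk hierarchy. *Journal of Symbolic Logic*, 37:281–292, 1972.
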